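# Act-Then-Measure: A One-Step Proof of the Performance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Markov decision processes in which an agent pays a cost $c$ whenever it observes its state. Krale, Simão, and Jansen (2023) showed that their *act-then-measure* (ATM) policy loses at most $\sum_t\gamma^t c$ against an optimal policy, and that this bound is minimal. We obtain the bound by subtracting one Bellman equation from another, with no auxiliary lemma or comparison policy. A two-state example gives minimality. One further line extends the bound to the tractable approximation of ATM.

## 1 Introduction

Inspecting a machine or testing a patient reveals useful information, but at a price. *Action-contingent noiselessly observable MDPs* (ACNO-MDPs; Nam, Fleming, and Brunskill 2021) model this trade-off. The ATM heuristic of Krale, Simão, and Jansen (2023), whom we abbreviate KSJ, handles it in two stages. It picks a control action as if all later states were visible, and then measures if doing so is worth the cost.

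The main theorem of KSJ bounds the resulting loss. Their proof first establishes that ATM measures at least as well as every other measurement rule, which takes an appendix. However, the theorem needs only a local fact: *the option ATM selects is worth at least as much as measuring now*. This holds by definition, and we show that it suffices.

**Contributions.** We give 1) a direct proof of the bound, for any initial belief, 2) a two-state proof of minimality, for all $c>0$ and $0<\gamma<1$, and 3) a counterexample to a linearity identity used in the original argument, which our proof avoids.

## 2 Background

We recall the model and the policy, and then examine the existing proof.

### 2.1 ACNO-MDPs

Let $(S,A,P,R,\gamma)$ be a finite MDP and let $c\ge0$. We take $\gamma<1$, and treat $\gamma=1$ in Section 3.2. At each step the agent chooses a pair $\langle a,m\rangle\in A\times\{0,1\}$. In state $s$ it earns $R(s,a)-mc$ and moves to $s'\sim P(\cdot\mid s,a)$. It observes $s'$ exactly when $m=1$.

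A *belief* $b$ is a distribution on $S$, and we identify a state with the belief concentrated on it. We write $V^\pi(b)$ for the expected discounted return of a policy $\pi$ from $b$, costs included. The expected reward and the next-state distribution are

$$
r(b,a)=\sum_s b(s)R(s,a),\qquad b^a(s')=\sum_s b(s)P(s'\mid s,a).
$$

Let $Q_{\rm MDP}$ be the optimal Q-function of the underlying MDP, and put

$$
U(b)=\max_{a\in A}\sum_s b(s)Q_{\rm MDP}(s,a).
$$

Fix a maximizer $a(b)$ for each $b$, breaking ties arbitrarily. Averaging the Bellman equation of $Q_{\rm MDP}$ over $b$ gives

$$
U(b)=r(b,a)+\gamma\sum_s b^a(s)\,U(s)\qquad\text{for }a=a(b).\tag{1}
$$

### 2.2 The Act-Then-Measure Policy

Write $W=V^{\pi_{\rm ATM}}$. As in KSJ (Section 3.1), $Q_{\rm ATM}(b,\langle a,m\rangle)$ is the return for executing $\langle a,m\rangle$ and following $\pi_{\rm ATM}$ afterward:

$$
Q_{\rm ATM}(b,\langle a,1\rangle)=r(b,a)-c+\gamma\sum_s b^a(s)\,W(s),\tag{2}
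$$

$$
Q_{\rm ATM}(b,\langle a,0\rangle)=r(b,a)+\gamma\,W(b^a).\tag{3}
$$

The *measuring value* $\mathrm{MV}(b,a)$ is (2) minus (3). The policy $\pi_{\rm ATM}$ plays $a(b)$ and measures exactly when $\mathrm{MV}(b,a(b))\ge0$. Thus

$$
W(b)=\max_{m\in\{0,1\}}Q_{\rm ATM}(b,\langle a(b),m\rangle).\tag{4}
$$

This recursive definition determines a unique policy. Indeed, the right side of (4) is a $\gamma$-contraction in $W$ for the supremum norm, so (4) has one bounded solution. That solution satisfies the evaluation equation of the policy it induces, and is therefore its return.

### 2.3 Bounding the Loss via Always Measuring

KSJ compare $\pi_{\rm ATM}$ with a policy that always measures, and compare that policy with the optimum in a cost-free copy of the model. This route has two drawbacks.

**It passes through a stronger statement.** The first comparison uses their Lemma 1, which says that measuring value is optimal among all measurement rules. Its proof is an induction over hybrid policies, followed by a limit.

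**It expands the value of not measuring.** The proof of that lemma rewrites (3) using Q-values of individual states. This identity has a separate argument in their Appendix C, but it does not hold in general (see our Appendix A).

## 3 Bounding the Regret of ATM

In this section, we prove Theorem 1 of KSJ and then discuss the scope of the argument.

### 3.1 The Bound and Its Minimality

**Theorem 1.** *Let $H=\sum_{t\ge0}\gamma^tc=c/(1-\gamma)$. For every ACNO-MDP with optimal policy $\pi^*$, and every initial belief $b$,*

$$
V^{\pi^*}(b)-V^{\pi_{\rm ATM}}(b)\le H.
$$

*For each $c>0$ and $0<\gamma<1$, no smaller bound holds for all ACNO-MDPs.*

*Proof.* We begin with the upper bound. An agent that sees every state for free can simulate any policy. So, conditioned on initial state $s$ and first control action $a$, any policy has expected return at most $Q_{\rm MDP}(s,a)$. The first action is chosen independently of $s\sim b$, hence $V^{\pi^*}\le U$.

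Put $L=U-W$ and $\Delta=\sup_b L(b)$, which is finite because rewards are bounded. By (4), $W(b)$ is at least the value (2) at $a=a(b)$. Subtracting (2) from (1) gives

$$
L(b)\;\le\;c+\gamma\sum_s b^a(s)\,L(s)\;\le\;c+\gamma\Delta.\tag{5}
$$

Therefore $\Delta\le c+\gamma\Delta$, and so $V^{\pi^*}-W\le\Delta\le H$.

For minimality, let $K=2H/\gamma$ and $\epsilon>0$. Take states $\{1,2\}$, initial state $1$, and the following actions.

| Action | Reward in state 1 | Reward in state 2 | Next state |
|---|---|---|---|
| guess 1 | $0$ | $-K$ | uniform |
| guess 2 | $-K$ | $0$ | uniform |
| wait | $-\epsilon$ | $-K$ | unchanged |

No reward is positive and correct guesses earn $0$, so $Q_{\rm MDP}=R$. In a known state, ATM therefore makes the correct guess. If it does not measure, its next belief is uniform, where every action has expected reward at most $-K/2$. Thus (3) is at most $-\gamma K/2=-H$. With $w=\max\{W(1),W(2)\}$, equation (4) yields

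$$
w\le\max\{-c+\gamma w,\,-H\}.
$$

Either alternative implies $w\le-H$. Waiting forever earns $-\epsilon/(1-\gamma)$, so the loss is at least $H-\epsilon/(1-\gamma)$, which tends to $H$ as $\epsilon\to0$. If $\epsilon=0$ and the tie in state $1$ is broken toward guessing, the loss is exactly $H$. $\qquad\blacksquare$

### 3.2 Discussion

**The proof covers the tractable approximation.** For computation, KSJ suggest using $Q_{\rm MDP}$ in the measuring value. The resulting policy plays $a=a(b)$ and measures exactly when

$$
g(b):=\gamma\Big(\sum_s b^a(s)U(s)-U(b^a)\Big)\ge c.
$$

Define $W$, $L$ and $\Delta$ using this policy's return. Where it measures, (5) holds as before. Elsewhere, subtracting (3) from (1) gives $L(b)=g(b)+\gamma L(b^a)<c+\gamma\Delta$. Again $\Delta\le H$.

**The proof covers undiscounted episodes.** If $\gamma=1$, $c>0$ and the sum $\sum_t\gamma^tc$ has infinitely many terms, the bound is vacuous. Suppose instead that $\gamma\le1$ and that every policy almost surely reaches a terminal state, where $U=W=0$. The first inequality in (5) still holds, and iterating it gives

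$$
L(b)\le\mathbb E\sum_{t<T}\gamma^tc.
$$

Here $T$ is the episode length when the controls $a(\cdot)$ are used with every successor state observed. The remainder after $n$ iterations is at most $\Pr(T>n)\max_s|L(s)|$, which tends to zero. This includes $c=0$, and it includes a fixed horizon by making time part of the state.

Some termination assumption is necessary when $\gamma=1$ and $c=0$. A zero-reward self-loop ties in $Q_{\rm MDP}$ with a rewarding exit, and a greedy policy may loop forever.

## 4 Related Work

The theorem is due to KSJ. So is the idea behind the minimality example, in which a slightly worse safe action is rejected for one that requires perpetual measuring. Krale et al. (2024) extend the tractable form of ATM to uncertain models.

The closest later work we know is by Kapoor and Nair (2026). In our notation, they observe that $U$ bounds the optimal return and that always measuring earns $U-H$. They also describe ATM as a policy improvement on always measuring. Combined with a proof of that improvement, these facts yield the upper bound, and we claim no priority for the bound on the tractable approximation. Inequality (5) removes the need to introduce that baseline, evaluate it, or invoke a policy improvement theorem.

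Our tools are classical. The function $U$ comes from Littman, Cassandra, and Kaelbling (1995), and Hauskrecht (2000) treats it as an upper bound. Bounding a worst-case loss by a constant plus $\gamma$ times itself is a standard device, used for example by Singh and Yee (1994). Armstrong-Crews and Veloso (2007) study a related heuristic in which measuring is a separate action.

## 5 Conclusion

We derived the ATM performance bound from a single comparison with the option of measuring now, and showed minimality with two states. The argument uses that a measurement reveals the state exactly, so that (1) and (2) average over the same successors. A natural next question is what replaces it when measurements are noisy.

## References

- Armstrong-Crews, N.; and Veloso, M. 2007. Oracular Partially Observable Markov Decision Processes: A Very Special Case. In *ICRA*, 2477–2482.
- Hauskrecht, M. 2000. Value-Function Approximations for Partially Observable Markov Decision Processes. *JAIR* 13: 33–94.
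- Kapoor, V.; and Nair, J. 2026. MDPs with a State Sensing Cost. In *AISTATS*, PMLR 300: 1648–1656. arXiv:2505.03280.
- Krale, M.; Simão, T. D.; and Jansen, N. 2023. Act-Then-Measure: Reinforcement Learning for Partially Observable Environments with Active Measuring. In *ICAPS*. arXiv:2303.08271.
- Krale, M.; Simão, T. D.; Tumova, J.; and Jansen, N. 2024. Robust Active Measuring under Model Uncertainty. In *AAAI*. arXiv:2312.11227.
- Littman, M. L.; Cassandra, A. R.; and Kaelbling, L. P. 1995. Learning Policies for Partially Observable Environments: Scaling Up. In *ICML*.
- Nam, H. A.; Fleming, S. L.; and Brunskill, E. 2021. Reinforcement Learning with State Observation Costs in Action-Contingent Noiselessly Observable Markov Decision Processes. In *NeurIPS*.
- Singh, S. P.; and Yee, R. C. 1994. An Upper Bound on the Loss from Approximate Optimal-Value Functions. *Machine Learning* 16: 227–233.

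## A The Linearity Identity

This appendix is not needed for the proof of Theorem 1. KSJ define $Q_{\rm ATM}$ as a return, as we do, and then assert (their Equations 4 and 5) that

$$
Q_{\rm ATM}(b,\langle a,0\rangle)=r(b,a)+\gamma\max_{\tilde a}\sum_s b^a(s)\,Q_{\rm ATM}(s,\tilde a),\tag{6}
$$

where $\tilde a$ ranges over action pairs. We show that (6) can fail, and that adopting it as the definition in place of (3) would make the theorem false.

Let $\gamma=\frac12$ and $c=1$, so $H=2$. The states are $s_0,x_1,x_2,y_1,y_2$, with $s_0$ initial, and the actions are $1,2,e$. Write $u_x$ and $u_y$ for the uniform beliefs on $\{x_1,x_2\}$ and $\{y_1,y_2\}$.

- In $s_0$, actions $1$ and $2$ pay $0$ and draw the next state from $u_x$. Action $e$ pays $-\frac1{10}$ and stays in $s_0$.
- In $x_i$, action $i$ pays $0$ and action $3-i$ pays $-8$. Both draw the next state from $u_x$. Action $e$ pays $-3$ and leads to $y_i$.
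- Each $y_i$ is absorbing. There, action $i$ pays $0$ and the other actions pay $-3$.

Again $Q_{\rm MDP}=R$. Hence $a(s_0),a(u_y)\in\{1,2\}$ and $a(u_x)=e$.

**The identity fails.** We have $W(y_i)=0$, and (4) gives $W(u_y)=-\frac52$. At $b=u_y$ and $a=1$, the left side of (6) is $-\frac32-\frac54=-\frac{11}4$. The right side is $-\frac32-\frac34=-\frac94$.

**It cannot serve as the definition.** Let $q$ be the unique bounded solution of (6) and (2), with $q$ in place of $Q_{\rm ATM}$ and $\max_{\tilde a}q(s,\tilde a)$ in place of $W(s)$. Substitution verifies that, for $j\in\{1,2\}$,

$$
q(y_i,\langle a,m\rangle)=R(y_i,a)-m,\qquad q(x_i,\langle e,m\rangle)=-3-m,
$$

$$
q(x_i,\langle j,m\rangle)=R(x_i,j)-\tfrac32-\tfrac m4.
$$

The quantity $\max_{\tilde a}\sum_s b(s)q(s,\tilde a)$ equals $0$ at $y_i$, $-\frac32$ at $u_y$, $-\frac32$ at $x_i$, and $-3$ at $u_x$. Each maximum is attained with control action $a(b)$, so restricting the maxima to that action changes nothing.

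Whether the next-state distribution is $u_x$ or $u_y$, the measuring value computed from $q$ is $-1+\frac12\cdot\frac32<0$. The resulting policy never measures and passes through the beliefs $s_0,u_x,u_y,u_y,\dots$. Its return is

$$
-\tfrac32-\tfrac32\sum_{t\ge2}2^{-t}=-\tfrac94.
$$

Staying in $s_0$ earns $-\frac15$, so the loss is at least $\frac{41}{20}>H$.
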